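# Hadamard minima in shallow ReLU networks: target bias & unbounded loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a local minimum of the Gaussian population loss has to resemble the target when the target network $\sum_{j\le d}\max\{0,x_j-\gamma\}$ has bias. It is shown that for $\gamma<-1$ and all large $d$ there are non-degenerate spurious minima, built from Hadamard matrices, whose loss is proportional to $d$. They occur with $k=d$ neurons and also at widths as large as $cd^{3/2}$. If $d$ is a power of $4$, every student row can be taken asymptotically orthogonal to every target row. The underlying critical points change stability at $|\gamma|=1$. For $\gamma>1$ we obtain spurious minima whose loss grows like a power of $d$. The proofs use Hermite expansions and mutually unbiased bases, and involve no numerical computation.

## 1. Introduction

Safran & Shamir [14] proved, with computer assistance, that a bias free shallow ReLU network with Gaussian inputs and target $I_d$ has spurious minima. Arjevani & Field [2,3] organized such minima into families parametrized by $d$. Along these families the student rows converge to $\pm$ the target rows, and the loss tends to $0$ (type II) or to $\frac12-\frac1\pi$ (type I). See [1] for finer asymptotics, and [9] for a description by the number of reversed rows. Adding one or two neurons turns the most symmetric of these minima into saddles [4,15].

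Field [7] derived the loss and its gradient for networks with bias. For a target with zero bias, he found numerically that the known families persist with little change. He also suggested that bias might discourage convergence to rows that are not parallel to target rows [7, §9].

The formulas of [7] allow a common target bias $\gamma$, which leaves the symmetry of the problem intact. This suggests a converse question. *Can target bias create minima that have nothing in common with the target?*

It can. For $\gamma<-1$ and large $d$ we prove the following (Theorem 7.1 and Corollary 7.2).

- With $k=d$ neurons there are non-degenerate spurious minima with loss at least $cd$.
- There are such minima at over-specified widths as large as $cd^{3/2}$.
- If $d$ is a power of $4$, the minima can be chosen so that every angle between a student row and a target row tends to $\pi/2$.

For $\gamma>1$ and $k=d$ there are spurious minima with loss at least $cd^{1/14}$ (Theorem 7.3).

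The mechanism is as follows. The quadratic Hermite component of the target is rotation invariant, so all orthonormal frames of unbiased student neurons fit it equally well. The fourth Hermite coefficient of a neuron with bias $\beta$ has the sign of $\beta^2-1$. If $|\gamma|>1$, the student and target coefficients have opposite signs, and the frame is pushed towards the minimum of $\sum w_{ij}^4$. That minimum is attained at Hadamard matrices. The main difficulty is the cubic component, which couples biases to rotations at the same order. We overcome it by reflecting the frame in the hyperplane $\sum x_j=0$.

*Remarks 1.1.* (1) As far as we know, these are the first local minima for an orthonormal ReLU target whose loss is shown to be unbounded in $d$ when $k\ge d$. Zimmermann *et al.* [17] obtain spurious minima at every width $k\geq3$ for a particular planar bias free target, by repeating neurons. Our minima have no repeated neurons. Unspecialized states are familiar in statistical physics, as plateaus of the dynamics [13] or as minima of a free energy [12].

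(2) Several ingredients are known. The Hermite form of the loss is used in [8]. Extrema of $p$-norms on the orthogonal group, including critical points coming from designs, are studied in [5]. The sign of a fourth order coefficient plays a similar role in independent component analysis [10]. Student neurons that act as affine functions are observed in [11,16].

(3) We do not estimate how often gradient descent finds these minima. Nor do we exclude other minima of large loss when $|\gamma|\le1$.

The paper is organized as follows. Section 2 introduces a reduced loss, in which affine functions are ignored, and Section 3 describes the matrices we use. Critical points of the reduced loss are constructed in Section 4, and their Hessian is estimated in Sections 5 and 6. Section 7 returns to the population loss and proves the main theorems. Appendix A contains a regularity lemma.

## 2. Background and the reduced loss

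### 2.1. Notational conventions

Let $x\sim\mathcal N(0,I_d)$ and $\sigma(t)=\max\{0,t\}$. Write $\phi$ for the standard normal density and set $Q(\beta)=\int_\beta^\infty\phi$. The $L^2$ norm is $\|\cdot\|$, and the Euclidean or Frobenius norm is $|\cdot|$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\gamma$.

A *neuron* is an affine function $\theta(x)=a(wx-\beta)$, where $a>0$ and $w$ is a unit row vector. Its row in the parameter matrix is $aw$, and $\beta$ is the normalized bias of [7]. The target rows $v_1,\dots,v_d$ form the standard basis. For $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$, put
$$F=\sum_{j=1}^d\sigma(x_j-\gamma),\qquad \widehat F_{\boldsymbol\theta}=\sum_{i=1}^k\sigma(\theta_i),\qquad \mathcal L(\boldsymbol\theta)=\tfrac12\|\widehat F_{\boldsymbol\theta}-F\|^2 .$$
The loss is $C^2$ by Lemma A.1. Its global minimum is $0$ if $k\ge d$. A local minimum is *non-degenerate* if its Hessian is positive definite.

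Let $\Pi$ be the orthogonal projection of $L^2$ onto the complement of the affine functions. Then
$$(1-\Pi)\sigma(\theta)=a\big[\phi(\beta)-\beta Q(\beta)+Q(\beta)\,wx\big].\tag{2.1}$$
Define the *reduced loss* and the *affine defect* by
$$\mathcal L^\flat(\boldsymbol\theta)=\tfrac12\|\Pi(\widehat F_{\boldsymbol\theta}-F)\|^2,\qquad \ell(\boldsymbol\theta)=(1-\Pi)(F-\widehat F_{\boldsymbol\theta}).$$
Thus $\mathcal L=\mathcal L^\flat+\frac12\|\ell\|^2$.

### 2.2. The formula for the reduced loss

Let $He_r$ be the monic Hermite polynomials for $\phi$. Set
$$\kappa(t;\beta,\beta')=\sum_{r\ge3}\frac{He_{r-2}(\beta)He_{r-2}(\beta')}{r!}\,t^r,\qquad K=\frac{t^2}2+\kappa,$$
$$\nu(\beta)=\kappa(1;\beta,\beta),\qquad \Psi(w,\beta)=\sum_j\kappa(w_j;\beta,\gamma),\qquad\omega=\pi-3.$$
We use $(p,\beta,w)$ as coordinates for a neuron, where $p=a\phi(\beta)/\phi(\gamma)$. Write $G_{il}=\langle w_i,w_l\rangle$ and $E=2\mathcal L^\flat/\phi(\gamma)^2$.

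**Lemma 2.1.** *We have $E=S+V+d(\frac12+\nu(\gamma))$, where*
$$S=\sum_i\big[p_i^2(\tfrac12+\nu(\beta_i))-p_i\big]+\sum_{i\ne l}p_ip_lK(G_{il};\beta_i,\beta_l),\qquad V=-2\sum_ip_i\Psi(w_i,\beta_i).$$
*For $|t|<1$ there is an analytic function $\kappa_6(t;\beta,\beta')$ such that*
$$\kappa=\frac{\beta\beta'}6t^3+\frac{(\beta^2-1)(\beta'^2-1)}{24}t^4+\frac{(\beta^3-3\beta)(\beta'^3-3\beta')}{120}t^5+t^6\kappa_6.\tag{2.2}$$
*The function $\nu$ is even and analytic, and $\nu(\beta)=\omega(\frac12+\beta^2)+O(\beta^4)$.*

*Proof.* Two integrations by parts give $\mathbb E[\sigma(x_1-\beta)He_r(x_1)]=\phi(\beta)He_{r-2}(\beta)$ for $r\ge2$. Hence
$$\langle\Pi\sigma(\theta),\Pi\sigma(\theta')\rangle=\phi(\gamma)^2pp'K(\langle w,w'\rangle;\beta,\beta').$$
The formula for $E$ follows, since $\sum_jw_{ij}^2=1$.

Analyticity of $\kappa$ follows from Mehler's formula
$$1+\kappa_{tt}=(1-t^2)^{-1/2}\exp\frac{2t\beta\beta'-t^2(\beta^2+\beta'^2)}{2(1-t^2)}.$$

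Finally, (2.1) and $\|\sigma(x_1-\beta)\|^2=(1+\beta^2)Q-\beta\phi$ give
$$\phi^2(\tfrac12+\nu)=(1+\beta^2)Q(1-Q)-\beta\phi(1-2Q)-\phi^2=\Big(\frac14-\frac1{2\pi}\Big)+\Big(\frac14-\frac1\pi\Big)\beta^2+O(\beta^4).$$
Multiply by $\phi^{-2}=2\pi e^{\beta^2}$. ∎

## 3. Hadamard matrices

A Hadamard matrix is a square matrix with entries $\pm1$ and pairwise orthogonal rows.

**Definition 3.1.** An $n\times m$ matrix $H$ with entries $\pm1$ is *admissible of multiplicity $M$* in either of the following cases.

(a) $M=1$. The rows are pairwise orthogonal. For some $q\ge m/4$, exactly $q$ rows have sum $m/\sqrt q$ and the others have sum zero.

(b) $M\ge3$. The matrix is a stack of $M$ Hadamard matrices, and every row has sum $\sqrt m$. Rows from different matrices in the stack have inner product $\pm\sqrt m$. In this case set $q=m$.

**Examples 3.2.** (1) The $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere is admissible with $q=m$, and so are its Kronecker powers. Suppose $H_1$ is an admissible Hadamard matrix of order $r$ with $q\ge r/2$, and $H_2$ is any Hadamard matrix of order $r$. Then
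$$\begin{pmatrix}H_1&H_1\\H_2&-H_2\end{pmatrix}\tag{3.1}$$
is admissible with the same $q$. Using (3.1) once or twice, we reach every order $m=2^s\ge8$, with an arbitrary $H_2$ of order $m/2$. Deleting the last row gives an admissible matrix with $n=m-1$.

(2) Let $\mathcal H(r)$ be the number of Hadamard matrices of order $r$. The matrix (3.1) is Hadamard for any two such matrices $H_1,H_2$. Its $r$ pairs of columns can be placed according to any pairing of $2r$ positions, and the top half determines the pairing. Hence $\mathcal H(2r)\ge r!\,\mathcal H(r)^2$, and so $\log\mathcal H(2^s)\ge c\,2^ss^2$. Therefore (1) gives at least $\exp(cm\log^2m)$ admissible matrices with $n=m-1$.

(3) If $m$ is a power of $4$, then $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$ [6]. Use the first basis as coordinates, with signs chosen so that some vector $u$ of the second has all entries positive. Orient the vectors of the remaining bases to have positive inner product with $u$. After scaling by $\sqrt m$, we obtain admissible matrices for every $3\le M\le m/2-1$.

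From now on $H$ is admissible. Put
$$\epsilon=m^{-1/2},\qquad \mu=q^{-1/2}\in[\epsilon,2\epsilon],\qquad \eta=M\epsilon,\qquad p_0=\frac1{M+\omega}.$$
**We assume throughout that $\eta$ is smaller than a constant depending on $\gamma$.** In particular, $m$ is large.

Let $h_i$ be row $i$ of $\epsilon H$, and let $u=\epsilon(1,\dots,1)\in\mathbb R^m$. Let $I$ index the rows with non-zero sum, so that $\langle h_i,u\rangle=\mu$ for $i\in I$. The set $I$ is a union of $M$ *blocks* $I_b$, each consisting of $q$ orthonormal rows. Equality in Bessel's inequality gives
$$\mu\sum_{l\in I_b}h_l=u,\qquad \sum_{l\in I_b}\langle h_i,h_l\rangle h_l=h_i\quad(i\in I).\tag{3.2}$$

## 4. Critical point equations

In this section and the next, $d=m$ and there are $n$ neurons. We look for a critical point of $E$ of the form
$$(p_i,\beta_i,w_i)=\begin{cases}\big(p,\ \beta,\ \alpha(h_i-\mu u)+\tau\mu u\big),&i\in I,\\ (p',\ 0,\ h_i),&i\notin I,\end{cases}\tag{4.1}$$
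where
$$\alpha=\sqrt{1-g},\qquad g=\frac{\mu^2(\tau^2-1)}{1-\mu^2}=\mu^2(\tau^2-\alpha^2).$$
The $w_i$ are unit vectors, and $\tau=-1$ corresponds to reflection in $u^\perp$. We have
$$G_{il}=\alpha^2\langle h_i,h_l\rangle+g\qquad(i,l\in I).\tag{4.2}$$
Each row outside $I$ is orthogonal to all other rows.

**Proposition 4.1.** *There is a critical point of $E$ of the form (4.1) with*
$$p,p'=p_0(1+O(\epsilon^2)),\qquad\beta=O(\eta\epsilon),\qquad\tau=-1+O(\eta\epsilon),\qquad g=O(\eta\epsilon^3),$$
$$\frac{2Mp^2g}{\mu^2}=(\lambda+O(\eta))\epsilon^2,\qquad\text{where}\quad\lambda=\frac{5\gamma^2}{6\omega}-\frac43p_0(\gamma^2-1).\tag{4.3}$$
*The critical value is $m(\frac12+\nu(\gamma))-\frac12np_0+O(1)$.*

*Proof.* **Rows outside $I$.** The pair terms involving such a row vanish to second order. The function $\kappa_t(\cdot\,;0,\gamma)$ is odd, so $\nabla_w\Psi(h_i,0)$ is parallel to $h_i$. The function $\kappa_\beta(\cdot\,;0,\gamma)$ is odd and the row has sum zero, so $\partial_\beta\Psi(h_i,0)=0$. Since $\nu'(0)=0$, the only remaining equation is
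$$(1+\omega)p'=1+2\Psi(h_i,0)=1+O(\epsilon^2).$$
It does not depend on $i$, and it determines $p'$.

**Reduction to three equations.** Let $i\in I$. The signs $H_{ij}$ have mean $\mu$ as $j$ varies. By (3.2), so do the signs of $\langle h_i,h_l\rangle$ as $l$ runs over a block not containing $i$. Hence $\partial E/\partial p_i$ and $\partial E/\partial\beta_i$ are independent of $i$.

Every function on a two point set is affine. Therefore $\nabla_w\Psi(w_i,\beta)$ is a linear combination of $h_i$ and $u$. By (3.2) and (4.2), so is $\sum_{l\ne i}K_t(G_{il};\beta_i,\beta_l)w_l$. The coefficients are independent of $i$. Thus the gradient of $E$ in $w_i$, taken on the sphere, is the same multiple of $\partial_\tau w_i\ne0$ for all $i\in I$.

It therefore suffices to find a critical point in $(p,\beta,\tau)$. By (3.2) and (4.2),
$$\sum_lG_{il}^2=M\big(1+g(\tau^2-1)\big).\tag{4.4}$$
So, up to terms independent of $(p,\beta,\tau)$, we have $E=|I|\,\mathcal E$, where
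$$\mathcal E=p^2\Big[\frac M2\big(1+g(\tau^2-1)\big)+\nu(\beta)+(q-1)\kappa(g;\beta,\beta)+(M-1)\Xi\Big]-p-2p\Psi.$$
Here, with $\varsigma$ a random sign of mean $\mu$ and $Z=\alpha\varsigma+\mu(\tau-\alpha)$,
$$\Psi=\epsilon^{-2}\,\mathbb E\,\kappa(\epsilon Z;\beta,\gamma),\qquad \Xi=\epsilon^{-2}\,\mathbb E\,\kappa(\alpha^2\epsilon\varsigma+g;\beta,\beta).$$

**Solution of the equations.** Substitute
$$p=P/M,\qquad\beta=\eta\mu B,\qquad\tau=-1-\eta\epsilon Y,$$
with $P\in[\frac12,2]$ and $B,Y$ in a large fixed interval. Then $g=O(\eta\epsilon^3)$ and
$$Z=\varsigma-2\mu+O(\epsilon^2),\qquad\partial_\tau Z=\mu+\mu^2\varsigma+O(\epsilon^3).$$
Consequently
$$\mathbb EZ^3=-5\mu+O(\epsilon^2),\qquad\partial_\tau\mathbb EZ^3=3\mu+O(\epsilon^2),\qquad\partial_\tau\mathbb EZ^4=-16\mu^2+O(\epsilon^3).$$
By (2.2), $\Psi=O(\epsilon^2)$ and
$$\partial_\beta\Psi=-\tfrac56\gamma\epsilon\mu+O(\epsilon^3),\qquad\partial_\tau\Psi=\tfrac12\gamma\beta\epsilon\mu+\tfrac23(\gamma^2-1)\epsilon^2\mu^2+O(\eta\epsilon^4).$$

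Again by (2.2), $\Xi=O(\epsilon^2)$, $\partial_\beta\Xi=O(\eta\epsilon^2)$ and
$$\kappa_t(G_{il};\beta,\beta)=\tfrac16\epsilon^2G_{il}+O(\eta\epsilon^4)\qquad(i\ne l).\tag{4.5}$$
The term $\Xi$ occurs only in case (b), where $\mu=\epsilon$. Its argument has $\tau$-derivative $(1-\epsilon\varsigma)\partial_\tau g$, with $\partial_\tau g=O(\epsilon^2)$. Since $\mathbb E[\varsigma(1-\epsilon\varsigma)]=0$, (4.5) gives $\partial_\tau\Xi=O(\eta\epsilon^4)$.

The term $(q-1)\kappa(g;\beta,\beta)$ and its first derivatives are $O(\epsilon^6)$. Also $\partial_\tau[g(\tau^2-1)]=4\tau g$.

Divide $\partial_p\mathcal E$, $\partial_\beta\mathcal E$ and $\partial_\tau\mathcal E$ by $1$, $p\epsilon\mu$ and $-p\eta\epsilon\mu^2$ respectively. The critical point equations become
$$\begin{aligned}(1+\omega/M)P-1&=O(\epsilon^2),\\ 2\omega PB+\tfrac53\gamma&=O(\eta),\\ 4PY+\gamma B+\tfrac4{3M}(\gamma^2-1)&=O(\eta).\end{aligned}$$
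The right hand sides are continuous in $(P,B,Y)$. Solving successively for $P,B,Y$ in terms of them defines a continuous map of the box into itself. Brouwer's theorem gives a solution.

At this solution $4P^2Y=\lambda+O(\eta)$, which gives (4.3). Each neuron contributes $-\frac12p_0+O(p_0\epsilon^2)$ to $S+V$. Since $np_0\epsilon^2\le1$, the critical value is as stated. ∎

*Remark 4.2.* The set (4.1) takes the place of the fixed point spaces used in [2,7]. The reduction uses only the counting relations (3.2), and no symmetry of $H$ is assumed.

## 5. Computation of the Hessian: I

We work at the critical point of Proposition 4.1. Let $W$ have rows $w_i$, so that $G=WW^T$. The non-zero eigenvalues of $G$ are $M\alpha^2$ and $M\tau^2$, together with $1$ if there are rows outside $I$. All of them are $M+O(\eta^2)$.

Vary $p_i,\beta_i$ linearly, and move $w_i$ along a great circle with velocity $\delta_i\perp w_i$. Dots denote derivatives at the critical point. Then
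$$\dot G_{il}=\langle\delta_i,w_l\rangle+\langle w_i,\delta_l\rangle,\qquad\ddot G_{il}=2\langle\delta_i,\delta_l\rangle-G_{il}(|\delta_i|^2+|\delta_l|^2).\tag{5.1}$$
Let $\delta$ be the matrix with rows $\delta_i$, and set
$$\xi_i=p_0\dot\beta_i,\qquad y_i=\epsilon\langle\delta_i,u\rangle,\qquad N^2=|\dot p|^2+|\xi|^2+|y|^2+p_0\epsilon^2|\delta|^2.$$
Error terms will be estimated by the Cauchy–Schwarz inequality and the bounds
$$|\dot\beta|\le CMN,\quad|\delta|\le \frac{C\sqrt M}{\epsilon}N,\quad|\dot G|\le C\sqrt M|\delta|,\quad\sum_{i,l}|\ddot G_{il}|\le4n|\delta|^2,\quad n\le \frac M{\epsilon^2}.\tag{5.2}$$

### 5.1. The target term

**Lemma 5.1.** $\ddot V=\frac23(\gamma^2-1)p_0\epsilon^2|\delta|^2-2\gamma\langle\xi,y\rangle+O(\eta N^2)$.

*Proof.* We have $w_{ij}=\pm\epsilon+O(\epsilon^2)$ and $\beta_i=O(\eta\epsilon)$. At $(w_{ij};\beta_i,\gamma)$, (2.2) gives
$$\kappa_t=-\tfrac16(\gamma^2-1)\epsilon^2w_{ij}+O(\eta\epsilon^3),\qquad\kappa_{tt}=-\tfrac12(\gamma^2-1)\epsilon^2+O(\eta\epsilon^2),\tag{5.3}$$
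$$\kappa_{t\beta}=\tfrac12\gamma\epsilon^2+O(\epsilon^3),\qquad\kappa_\beta=O(\epsilon^3),\qquad\kappa_{\beta\beta}=O(\epsilon^4).$$
Sum over $j$, using $\delta_i\perp w_i$, $\ddot w_i=-|\delta_i|^2w_i$ and $\sum_j|\delta_{ij}|\le|\delta_i|/\epsilon$. With $\Psi_i=\Psi(w_i,\beta_i)$, we find
$$\dot\Psi_i=O(\eta\epsilon^2|\delta_i|+\epsilon|\dot\beta_i|),$$
$$\ddot\Psi_i=-\tfrac13(\gamma^2-1)\epsilon^2|\delta_i|^2+\gamma\dot\beta_iy_i+\epsilon^2O\big(\eta|\delta_i|^2+|\dot\beta_i||\delta_i|+\dot\beta_i^2\big).$$
Substitute in $\ddot V=-2\sum_i(p_i\ddot\Psi_i+2\dot p_i\dot\Psi_i)$ and apply (5.2). ∎

### 5.2. The student term

Since $0<\omega<1/7$, we have $\omega p_0<1/8$. Hence
$$2\omega\lambda-\gamma^2=\tfrac23\gamma^2-\tfrac83\omega p_0(\gamma^2-1)>\tfrac13\gamma^2.\tag{5.4}$$
In particular, $\lambda>0$.

**Lemma 5.2.** $\ddot S\ge\omega|\dot p|^2+2\omega|\xi|^2+\lambda|y|^2-C\eta N^2$.

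*Proof.* Write $S=\sum_i(p_i^2\nu(\beta_i)-p_i)+S_1$. By Lemma 2.1, the first sum has second derivative $\omega|\dot p|^2+2\omega|\xi|^2+O(\eta N^2)$. It remains to prove
$$\ddot S_1\ge\lambda|y|^2-C\eta N^2.\tag{5.5}$$

**The case $M=1$.** Here $\eta=\epsilon$ and $S_1=\frac12\sum p_i^2+\sum_{i\ne l}p_ip_lK(G_{il};\beta_i,\beta_l)$. The off-diagonal entries of $G$ equal $g=O(\epsilon^4)$ on $I\times I$ and vanish elsewhere. Set $D=\mu\sum_{i\in I}\delta_i$, so that $|D|\le|\delta|$. From (5.1), (5.2) and (4.3),
$$\begin{aligned}\ddot S_1&=|\dot p|^2+\sum_{i\ne l}p_ip_l\dot G_{il}^2+2p^2g\Big|\sum_{i\in I}\delta_i\Big|^2+O(\epsilon N^2)\\&\ge c|\dot G|^2+\lambda\epsilon^2|D|^2-C\epsilon N^2.\end{aligned}$$
By (3.2), $\mu\sum_{i\in I}w_i=\tau u$. Therefore, for every $l$,
$$\mu\sum_{i\in I}\dot G_{il}=\langle D,w_l\rangle+\tau\langle u,\delta_l\rangle.$$
Taking norms over $l$ gives $|y|\le\epsilon(1+C\epsilon)(|D|+|\dot G|)$. Hence
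$$|y|^2\le(1+C\epsilon)\epsilon^2|D|^2+C\epsilon|\dot G|^2,$$
and (5.5) follows.

**The case $M\ge3$.** Write $S_1=\frac12|T|^2+X$, where
$$T=\sum_ip_iw_i^Tw_i,\qquad X=\sum_{i\ne l}p_ip_l\kappa(G_{il};\beta_i,\beta_l).$$
Let $U=W^TW$. At the critical point, $U=M(\alpha^2I_m+g\mu^{-2}u^Tu)$ and $T=pU$. Since $\operatorname{tr}\ddot T=0$, the second derivative of $\frac12|T|^2$ is at least
$$\langle T,\ddot T\rangle=\frac{Mpg}{\mu^2}\sum_i\Big[2p\langle\delta_i,u\rangle^2-2p\tau^2\mu^2|\delta_i|^2+4\tau\mu\dot p_i\langle\delta_i,u\rangle\Big].$$
By (4.3) this equals $\lambda|y|^2+O(\eta N^2)$. So it suffices to show $\ddot X\ge-C\eta N^2$.

For $i\ne l$, the functions $\kappa,\kappa_t$ and their first derivatives in the biases are $O(\epsilon^3)$ at $(G_{il};\beta,\beta)$. So are the second derivatives of $\kappa$ in the biases. Hence the terms of $\ddot X$ containing $\dot p$ or $\dot\beta$ sum to
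$$O\big(\epsilon^3nN^2+p_0\epsilon^3\sqrt n\,N|\dot G|\big)=O(\eta N^2).$$
Moreover, $\kappa_{tt}=\frac12\epsilon^2+O(\epsilon^3)$ for rows in different blocks, and $\kappa_{tt}=O(\epsilon^3)$ within a block. Let $\dot G_{\rm in}$ be the block diagonal part of $\dot G$. Using (4.5) and (5.2),
$$\ddot X=p^2\epsilon^2\Big[\tfrac12|\dot G|^2-\tfrac12|\dot G_{\rm in}|^2+\tfrac16\langle G,\ddot G\rangle\Big]+O(\eta N^2).$$
Differentiate $|G|^2=|U|^2$ twice. Since $\operatorname{tr}\ddot U=0$,
$$\langle G,\ddot G\rangle+|\dot G|^2\ge\langle U,\ddot U\rangle=O(\eta^2|\delta|^2).$$
Therefore
$$\ddot X\ge p^2\epsilon^2\Big[\tfrac13|\dot G|^2-\tfrac12|\dot G_{\rm in}|^2\Big]-C\eta N^2.\tag{5.6}$$

Block $b$ of $W$ is within $O(\eta\epsilon)$, in operator norm, of the orthogonal matrix $O_b$ obtained by setting $\tau=-1$. Replacing the blocks of $W$ by the $O_b$ in $\dot G=\delta W^T+W\delta^T$ changes the right side of (5.6) by $O(\eta N^2)$.

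Write block $b$ of $\delta$ as $O_b\Delta_b$, and let $\Sigma_b$ be the symmetric part of $\Delta_b$. After the replacement, block $(b,b')$ of $\dot G$ is $O_b(\Delta_b+\Delta_{b'}^T)O_{b'}^T$. Thus
$$|\dot G|^2\ge\sum_{b,b'}|\Sigma_b+\Sigma_{b'}|^2\ge2M\sum_b|\Sigma_b|^2,\qquad|\dot G_{\rm in}|^2=4\sum_b|\Sigma_b|^2.$$
The bracket in (5.6) is then at least $(\frac23M-2)\sum_b|\Sigma_b|^2\ge0$. ∎

### 5.3. The change of stability

**Proposition 5.3.** *(1) If $|\gamma|>1$, then $\ddot E\ge \frac c{Mm}\big(|\dot p|^2+|\dot\beta|^2+|\delta|^2\big)$.*

*(2) If $|\gamma|<1$, the Hessian of $E$ has at least $\binom{q-1}2$ negative eigenvalues.*

*Proof.* (1) Adding Lemmas 5.1 and 5.2 gives
$$\ddot E\ge\omega|\dot p|^2+\big[2\omega|\xi|^2-2\gamma\langle\xi,y\rangle+\lambda|y|^2\big]+\tfrac23(\gamma^2-1)p_0\epsilon^2|\delta|^2-C\eta N^2.$$
By (5.4), the bracket is at least $c(|\xi|^2+|y|^2)$. So $\ddot E\ge cN^2$ for small $\eta$, which implies the claim.

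(2) Move along $We^{tA}$ with the $p_i,\beta_i$ fixed, where $A$ is skew and $uA=0$. Then $S$ is constant.

The vector $\nabla_w\Psi(w_i,\beta_i)$ lies in the span of $w_i$ and $u$, which are nearly orthonormal. By (5.3), its coefficient on $w_i$ is $-\frac16(\gamma^2-1)\epsilon^2+O(\eta\epsilon^2)$. The acceleration $w_iA^2$ is orthogonal to $u$ and has inner product $-|w_iA|^2$ with $w_i$. With the second formula in (5.3), this gives
$$\ddot E=\big(\tfrac23(\gamma^2-1)+O(\eta)\big)p_0\epsilon^2|WA|^2.$$
The row space of $W$ has dimension at least $q$. Hence the tangent vectors $WA$ form a space of dimension at least $\binom{q-1}2$. ∎

## 6. Computation of the Hessian: II

Now let $d\ge m$ be arbitrary. Pad the rows $w_i$ with zeros. For each $j>m$, add a neuron $\hat\theta_j$ equal to $x_j-\gamma$. We call these neurons *copies*, and denote the resulting network of $n+d-m$ neurons by $\mathfrak c$.

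For a neuron $(\hat p,\hat\beta,\hat w)$ near copy $j$, collect the following terms of $E$:
$$\begin{aligned}R_j&=\hat p^2(\tfrac12+\nu(\hat\beta))-\hat p-2\hat p\,\kappa(\langle\hat w,v_j\rangle;\hat\beta,\gamma)+\tfrac12+\nu(\gamma)\\&=\tfrac12(\hat p-1)^2+\sum_{r\ge3}\frac1{r!}\big|\hat p\,He_{r-2}(\hat\beta)\,\hat w^{\otimes r}-He_{r-2}(\gamma)\,v_j^{\otimes r}\big|^2.\end{aligned}$$
Let $\widetilde R_j$ be obtained by omitting the terms with $r\ge4$. Let $\widetilde E$ be $E$ with each $R_j$ replaced by $\widetilde R_j$. Then $\widetilde E$ is smooth near $\mathfrak c$.

The omitted terms of $R_j$ sum to at most $\|\sigma(\hat\theta_j)-\sigma(x_j-\gamma)\|^2/\phi(\gamma)^2$. Let $\rho$ be the distance to $\mathfrak c$ in the product metric of the coordinates $(p,\beta,w)$. Then
$$0\le E-\widetilde E\le C\rho^2\qquad(\rho\le c).\tag{6.1}$$

**Proposition 6.1.** *Let $|\gamma|>1$. Then $\mathfrak c$ is a critical point of both $E$ and $\widetilde E$, with the critical value given in Proposition 4.1. Both Hessians are bounded below by $c/(Mm)$.*

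*Proof.* By (6.1), it suffices to treat $\widetilde E$. Apart from the terms already present when $d=m$, it has three kinds of terms:

- the $\widetilde R_j$;
- pair terms involving a copy;
- target terms $\kappa$ whose first argument vanishes at $\mathfrak c$.

All of these vanish to second order at $\mathfrak c$, and those of the last kind vanish to third order. This proves the first statement.

We turn to the Hessian. Pairs of copies contribute non-negatively. If copy $j$ has velocity $(\dot p,\dot\beta,\hat\delta)$, then $\widetilde R_j$ contributes the positive definite form
$$\dot p^2+\tfrac13(\gamma\dot p+\dot\beta)^2+\gamma^2|\hat\delta|^2.\tag{6.2}$$

Fix $j>m$. Let $\zeta\in\mathbb R^m$ consist of the first $m$ entries of $\hat\delta$, and let $s=(\delta_{ij})_{i\le n}$. Keep $W$ and $G$ as in Section 5. Write $s=s^\parallel+s^\perp$, where $s^\parallel$ is the orthogonal projection of $s$ onto the column space of $W$.

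By (5.1) and (5.3), the old terms contribute the Hessian of Proposition 5.3 in the old variables and, for each $j>m$,
$$\sum_{i\ne l}p_ip_lK_t(G_{il};\beta_i,\beta_l)\big[2s_is_l-G_{il}(s_i^2+s_l^2)\big]+O(p_0\epsilon^2|s|^2).$$
Here $K_t=G_{il}+O(\epsilon^3)$. Both $\sum_lG_{il}^2$ and the non-zero eigenvalues of $G$ are $M+O(\eta^2)$. So this expression equals
$$-2Mp_0^2|s^\perp|^2+O(\eta p_0^2|s|^2).$$

The pairs formed by copy $j$ and the first $n$ neurons contribute
$$2\sum_ip_i\big(s_i+\langle w_i,\zeta\rangle\big)^2\ge2p_0(1-C\epsilon^2)\big(|s^\perp|^2+|s^\parallel+W\zeta^T|^2\big).$$
Add these two contributions to $\frac12|\zeta|^2$, taken from (6.2). Since $1-Mp_0=\omega p_0$, the total is at least
$$2\omega p_0^2|s^\perp|^2+p_0|s^\parallel+W\zeta^T|^2+\tfrac12|\zeta|^2-C\eta p_0^2|s|^2.$$
Since $p_0|W\zeta^T|^2\le2|\zeta|^2$, this is at least $cp_0^2|s|^2$. Sum over $j$, and use Proposition 5.3(1) and what remains of (6.2). ∎

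## 7. Families of spurious minima with unbounded loss

It remains to remove the affine defect $\ell(\mathfrak c)$. If $\gamma$ is negative, a single neuron does this up to an exponentially small error. For either sign of $\gamma$, a large number of copies can share the task.

### 7.1. Negative target bias

**Theorem 7.1.** *Let $\gamma<-1$. There is $c>0$ with the following property. Let $H$ be an admissible $n\times m$ matrix of multiplicity $M\le c\sqrt m$. Let $m\le d\le4m$ and $k=n+d-m+1$. Then $\mathcal L$ has a non-degenerate local minimum within distance $e^{-cm}$ of $(\mathfrak c,\ell(\mathfrak c))$. At this minimum,*
$$w_{ij}=\frac{H_{ij}}{\sqrt m}+O\Big(\frac1m\Big),\qquad\beta_i=O\Big(\frac Mm\Big)\qquad(i\le n,\ j\le m),$$
*and*
$$\mathcal L=\frac{\phi(\gamma)^2}4\Big[m\big(1+2\nu(\gamma)\big)-\frac n{M+\pi-3}\Big]+O(1)\ \ge\ \frac{\gamma^2\phi(\gamma)^2}{12}\,m.$$

*Proof.* We first estimate $\ell(\mathfrak c)$ using (2.1). The copies cancel the corresponding target neurons. Since $np_0<m$ and $Q(\gamma)\ge\frac12$, the constant term of $\ell(\mathfrak c)$ is
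$$m\big(\phi(\gamma)+|\gamma|Q(\gamma)\big)-np_0\phi(\gamma)(1+O(\epsilon))\in[cm,Cm].$$
The linear part is
$$Q(\gamma)\sqrt m\,u-\sum_{i\le n}a_iQ(\beta_i)w_i.\tag{7.1}$$
We have $a_iQ(\beta_i)=\frac12e^{-\gamma^2/2}p_0(1+O(\epsilon))$, and $W$ has operator norm $\sqrt M(1+O(\epsilon))$. So the sum in (7.1) has norm at most $\frac12e^{-\gamma^2/2}\sqrt m\,(1+O(\epsilon))$. The norm of (7.1) therefore lies in $[c\sqrt m,C\sqrt m]$. It follows that $-\ell(\mathfrak c)$ is a neuron with normalized bias at least $c\sqrt m$.

Let $\boldsymbol\theta$ denote the first $k-1$ neurons and $\theta$ the last. Since $\sigma(\theta)=\theta+\sigma(-\theta)$, we have $\mathcal L=\mathcal L_0+\mathcal R$, where
$$\mathcal L_0=\mathcal L^\flat(\boldsymbol\theta)+\tfrac12\|\theta-\ell(\boldsymbol\theta)\|^2,\qquad\mathcal R=\langle\widehat F_{\boldsymbol\theta}-F,\sigma(-\theta)\rangle-\tfrac12\|\sigma(-\theta)\|^2.$$

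Use the coefficients of the affine functions as coordinates. By Proposition 6.1, $(\mathfrak c,\ell(\mathfrak c))$ is a critical point of $\mathcal L_0$. The map $(p,\beta,w)\mapsto\theta$ has bounded derivative at each neuron of $\mathfrak c$, and $\ell$ is $\sqrt k$-Lipschitz. Hence the Hessian of $\mathcal L_0$ at this point is at least $c/(Mmk)\ge3m^{-4}$.

Apply Lemma A.1 with $R=m^2$. By part (2), $\mathcal R$ and its first two derivatives are $O(e^{-cm})$ at $(\mathfrak c,\ell(\mathfrak c))$. By part (1), the Hessian of $\mathcal L$ is then at least $m^{-4}$ on a ball of radius $m^{-C}$ about this point. The gradient at the centre is $O(e^{-cm})$. So $\mathcal L$ has a unique minimum in the ball, at distance $O(m^4e^{-cm})$ from the centre, and this minimum is non-degenerate.

The formulas follow from Proposition 4.1. The last inequality uses $np_0<m$ and $\nu(\gamma)\ge\gamma^2/6+(\gamma^2-1)^2/24$. ∎

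**Corollary 7.2.** *Let $\gamma<-1$ and let $d$ be sufficiently large.*

*(1) For $k=d$, there are non-degenerate spurious minima with loss at least $cd$. At least $\exp(cd\log^2d)$ of them are distinct up to permutation of neurons and inputs.*

*(2) For every integer $3\le M\le c\sqrt d$, there is a non-degenerate spurious minimum with loss at least $cd$ at some width $k\in[Md/4,\,Md+1]$.*

*(3) Suppose $d$ is a power of $4$. For $k=d$, and for $k=Md+1$ with $M$ as in (2), there is such a minimum with*
$$\max_{i\le k,\ j\le d}|\langle w_i,v_j\rangle|=O\Big(\sqrt{\tfrac{\log d}d}\Big).$$

*Proof.* (1) Take $m\in(d/2,d]$ a power of $2$ and $n=m-1$, and use Examples 3.2(1,2). Different matrices $H$ give minima with different sign patterns. An orbit of the permutation group has at most $(d!)^2$ points.

(2) Take $m\in(d/4,d]$ a power of $4$ and use Examples 3.2(3).

(3) Here $m=d$, so there are no copies and only the last neuron needs attention. The rows in $I$ contribute a bounded multiple of $(1,\dots,1)$ to (7.1). Changing the signs of rows outside $I$ preserves admissibility. By Hoeffding's inequality, these signs can be chosen so that $\sum_{i\notin I}h_i$ has entries $O(\sqrt{\log d})$. Then (7.1) has entries $O(\sqrt{\log d})$ and norm at least $c\sqrt d$. ∎

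### 7.2. Target bias of either sign

**Theorem 7.3.** *Let $|\gamma|>1$ and $k=d$. For all sufficiently large $d$, the loss $\mathcal L$ has a local minimum with value at least $cd^{1/14}$.*

*Proof.* Let $m$ be the largest power of $2$ with $m^{14}\le d$. Take $H$ admissible with $M=1$ and $n=m$, so that $\mathfrak c$ has $d$ neurons.

We first show that, along any unit speed geodesic from $\mathfrak c$ and for $\rho\le c$, the second and third derivatives of $\widetilde E$ are $O(m^2)$ uniformly in $d$. Index all $d$ neurons by $i$, and let $r_i$ be the speed of neuron $i$, so that $\sum r_i^2=1$.

The $O(m^2)$ terms present when $d=m$ contribute $O(1)$ each. The term $\widetilde R_j$ contributes $O(r_j^2)$. Every other term is a smooth function times the square of an inner product that vanishes at $\mathfrak c$. That inner product and its derivatives are
$$O\big(|\langle\delta_i,w_l\rangle|+|\langle w_i,\delta_l\rangle|+r_ir_l\big)\qquad\text{or}\qquad O(|\delta_{ij}|),$$
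for a pair term or a target term respectively. The squares of these bounds have sum $O(1)$, because the matrix of unit rows of $\mathfrak c$ has bounded operator norm. This proves the derivative bound.

Taylor's theorem, Proposition 6.1 and (6.1) now give
$$c\rho^2/m\le\mathcal L^\flat-\mathcal L^\flat(\mathfrak c)\le Cm^2\rho^2\qquad(\rho\le m^{-4}).\tag{7.2}$$
Since $\mathcal L\ge\mathcal L^\flat$, we have $\mathcal L\ge\mathcal L^\flat(\mathfrak c)+cm^{-9}$ on the sphere $\rho=m^{-4}$.

Next we find a better point inside the sphere. The map $(a,\beta)\mapsto\big(a(\phi-\beta Q),\,aQ\big)$ has Jacobian
$$a(Q^2+\beta\phi Q-\phi^2)=aQ^2\operatorname{Var}(x_1\mid x_1>\beta)>0.$$
By (2.1), any small change in the affine part of a copy can therefore be produced by a displacement of comparable size, uniformly in $d$.

Change the affine part of each copy by $\ell(\mathfrak c)/(d-m)$. Since $\|\ell(\mathfrak c)\|=O(m)$, the new network has $\rho=O(m/\sqrt d)=O(m^{-6})$. Its affine defect is zero. By (7.2), its loss is at most $\mathcal L^\flat(\mathfrak c)+Cm^{-10}$.

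The minimum of $\mathcal L$ on the ball $\rho\le m^{-4}$ is therefore attained in the interior. By (7.2), its value is at least $\mathcal L^\flat(\mathfrak c)\ge cm$. ∎

*Remarks 7.4.* (1) The condition $\gamma<-1$ in Theorem 7.1 is sharp for this construction. If $-1<\gamma<0$, the estimates for $\ell(\mathfrak c)$ and $\mathcal R$ still hold. Proposition 5.3(2) then shows that the Hessian of $\mathcal L$ is indefinite throughout a ball of radius $m^{-C}$ about $(\mathfrak c,\ell(\mathfrak c))$.

(2) The function $\mathcal L_0$ is the loss of a network with a trainable affine skip connection. For such networks, Proposition 6.1 gives minima with loss of order $d$ whenever $|\gamma|>1$. By contrast, a linear skip connection removes spurious minima in the planar bias free setting with positive output weights considered in [17].

(3) By positive homogeneity, all the minima above remain local minima if the output weights are also trained.

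(4) The exponent $1/14$ has not been optimized. We do not know whether, without a skip connection, there are minima with loss of order $d$ when $\gamma>1$.

## Appendix A. Regularity of the kernel

Set $f(\theta,\theta')=\mathbb E[\sigma(\theta)\sigma(\theta')]$ for neurons $\theta=a(wx-\beta)$ and $\theta'=a'(w'x-\beta')$. A closed formula for $f$ is given in [7], and $C^2$ regularity in the bias free case is proved in [15].

**Lemma A.1.** *The function $f$ is $C^2$. Let $R\ge\max\{2,d\}$, and suppose $\|\theta\|,\|\theta'\|\le R$ and $a,a'\ge1/R$.*

*(1) On this set, the Hessian of $f$ is Hölder continuous with exponent $\frac14$ and constant $R^C$.*

*(2) If $\beta'\ge2|\beta|$, then $f$, $\|\sigma(\theta')\|^2$ and their first two derivatives are bounded by $R^Ce^{-\beta'^2/16}$.*

*Proof.* Let $\psi,\psi'$ be affine functions. Let $\bar x=x+(\beta-wx)w^T$ be the projection of $x$ onto $\{\theta=0\}$. Then
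$$D_\theta f(\psi)=\mathbb E[1_{\theta>0}\,\psi\,\sigma(\theta')],\qquad D_\theta D_{\theta'}f(\psi,\psi')=\mathbb E[1_{\theta>0}1_{\theta'>0}\,\psi\psi'],$$
$$D_\theta^2f(\psi,\psi)=a^{-1}\phi(\beta)\,\mathbb E\big[\sigma(\theta'(\bar x))\,\psi(\bar x)^2\big].$$
For the last formula, integrate first in the direction $w$ and differentiate the end point of the integral. The corresponding formulas hold with $\theta$ and $\theta'$ interchanged. All these expressions are continuous, so $f$ is $C^2$.

(1) The last expression is Lipschitz with constant $R^C$. For the mixed derivative, suppose $\|\theta_1-\theta_2\|=h$. If $\theta_1$ and $\theta_2$ have different signs, then $|\theta_1|\le\sqrt h$ or $|\theta_1-\theta_2|\ge\sqrt h$. This event has probability at most $R\sqrt h+h$. Now apply the Cauchy–Schwarz inequality.

(2) The expression for $D^2_{\theta'}f$ contains the factor $\phi(\beta')$. Every other integrand, including those for $\|\sigma(\theta')\|^2$ and its derivatives, vanishes unless $\theta'(x)>0$ or $\theta'(\bar x)>0$. The variables $w'x$ and $w'\bar x$ are Gaussian, with variance at most $1$ and mean at most $|\beta|$. So each of these events has probability at most $e^{-\beta'^2/8}$. The Cauchy–Schwarz inequality completes the proof. ∎
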